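# Kurtosis-Dependent Critical Exponent of the Portfolio Optimization Problem with Uncorrelated but Dependent Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

For $N$ independent assets observed over $\alpha N$ independent periods, Shinzato's replica analysis of the primal and dual mean-variance problems gives an efficient frontier with curvature proportional to $\alpha-1$ and an investment concentration proportional to $\alpha/(\alpha-1)$. The present paper determines how far these values can move toward their annealed counterparts when independence is removed. Given the past, the centered returns are assumed to have mean zero, covariance $s^2I$, and kurtosis at most $\kappa\ge3$ in every direction. The expected returns are i.i.d., and $N\to\infty$ with $\alpha>1$ fixed. Up to absolute constants, the smallest possible normalized inverse curvature is
$$\frac{\kappa}{3}\Big[\Big(\frac{\alpha}{\alpha-1}\Big)^{3/\kappa}-1\Big],$$
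and the smallest possible leading coefficient of the investment concentration is $1+1/(\kappa^2(\alpha-1))$. Thus, the curvature can vanish as slowly as $(\alpha-1)^{3/\kappa}$ and no more slowly, whereas the exponent of the concentration cannot be improved for any finite $\kappa$. The lower bounds hold for every market in the class and are matched by explicit nonstationary markets.

## I. Introduction

The mean-variance model of Markowitz [1] has a primal form, in which risk is minimized at a given expected return, and a dual form, in which expected return is maximized at a given risk. When the risk of $N$ assets is computed from $p=\alpha N$ periods, the optimum for the observed sample (the quenched system) differs from the optimum for the averaged risk (the annealed system). The difference becomes singular as $\alpha\downarrow1$.

This singularity has been studied by several methods. Pafka and Kondor obtained the factor $\alpha/(\alpha-1)$ for the out-of-sample risk [2]. Varga-Haszonits et al. found by replica analysis that, for Gaussian returns, neither the critical point nor the critical exponent depends on the covariance matrix or the target return [3]. Shinzato solved the primal and dual problems with random expected returns [4]. He found that, along the whole frontier, the quenched risk is smaller than the annealed risk by the factor $\alpha/(\alpha-1)$, and the investment concentration is larger by the same factor.

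Rigorous results support the view that this factor cannot be reduced. El Karoui showed that Gaussian returns give the least risk underestimation among elliptical models [5,6]. Mourtada proved that arbitrary i.i.d. vectors $x_\mu$ with identity covariance satisfy [7]
$$E\,\mathrm{Tr}\Big(\sum_{\mu\le p}x_\mu x_\mu^{\rm T}\Big)^{-1}\ge \frac{N}{p-N+1}.\tag{1}$$
Yaskov showed that the Marchenko–Pastur law survives serial dependence if quadratic forms concentrate conditionally on the past [8, Lemma 3.6]. Models with linear correlation between periods have also been solved [5,9].

However, these results do not cover periods that are uncorrelated but dependent and whose quadratic forms need not concentrate. This case is a natural test of the comparison in [4]. That comparison excludes period correlation and is expressed through means and variances alone, and its annealed side is unchanged by such dependence.

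The goal of the present paper is to find how close the quenched system can then come to the annealed system. We prove lower bounds under a conditional kurtosis bound $\kappa$, and we construct markets that match them up to absolute constants for all $\alpha>1$ and $3\le\kappa\le\infty$. To our knowledge, neither the resulting exponent $3/\kappa$ nor the bound on the concentration was previously known.

The lower bounds follow a resolvent trace as periods are added. This idea comes from the barrier method of Batson, Spielman and Srivastava [10] and its random versions [11,12]. Those works bound the trace from above, whereas we bound it from below.

Section II defines the model. Section III states the bounds and describes the extremal markets, and Section IV compares them with the replica solution. Section V lists open problems. All proofs are given in the appendices.

## II. Model setting

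### A. Return process

Fix $\alpha>1$ and let $p=\lfloor\alpha N\rfloor$. The return vector in period $\mu$ is $r+x_\mu\in\mathbf R^N$, where $(x_\mu)$ is adapted to a filtration $(\mathcal F_\mu)$. A *market* specifies such a process for every $N$. For $\kappa\in[3,\infty]$, the class $\mathcal M(\kappa)$ consists of the markets that satisfy, for all $\mu$ and all $w\in\mathbf R^N$,
$$E[x_\mu|\mathcal F_{\mu-1}]=0,\qquad E[x_\mu x_\mu^{\rm T}|\mathcal F_{\mu-1}]=s^2I,\qquad E[(w^{\rm T}x_\mu)^4|\mathcal F_{\mu-1}]\le\kappa s^4|w|^4.\tag{2}$$
The last condition is omitted when $\kappa=\infty$. In these markets, the past does not help to predict the mean or the variance of any portfolio. Independent Gaussian returns belong to $\mathcal M(3)$. Throughout, $K=\kappa/3$.

As in [4], the expected returns $r_i$ are i.i.d. with mean $m$ and variance $\sigma^2\in(0,\infty)$. Their law does not depend on $N$, and $r$ is independent of $\mathcal F_p$.

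Limits are taken as $N\to\infty$ with $\alpha$ and $\kappa$ fixed. "With high probability" means with probability tending to one.

### B. Primal and dual problems

Let $W=(Ns^2)^{-1}\sum_{\mu\le p}x_\mu x_\mu^{\rm T}$, and let $\mathbf 1$ be the all-ones vector. The two problems of [4] are
$$\varepsilon(R)=\min\Big\{\frac{s^2w^{\rm T}Ww}{2N}:\ \mathbf 1^{\rm T}w=N,\ r^{\rm T}w=NR\Big\},$$
$$R'(\varepsilon')=\max\Big\{\frac{r^{\rm T}w}{N}:\ \mathbf 1^{\rm T}w=N,\ \frac{s^2w^{\rm T}Ww}{2N}=\varepsilon'\Big\}.$$
Set $\xi=(r-m\mathbf 1)/\sigma$ and
$$B=W^{-1}-\frac{W^{-1}\mathbf 1\mathbf 1^{\rm T}W^{-1}}{\mathbf 1^{\rm T}W^{-1}\mathbf 1},\qquad \Delta=\frac{\xi^{\rm T}B\xi}{N},\qquad \Gamma=\frac{\xi^{\rm T}B^2\xi}{N\Delta^2}.$$
By convention, $\Delta=\Gamma=\infty$ if $W$ is singular or $r$ is parallel to $\mathbf 1$.

Let $w_0$ be the minimum-risk portfolio under the budget constraint alone, with risk $\varepsilon_0$ and expected return $R_0$. Lagrange's method gives the optimal portfolio $w(R)=w_0+(R-R_0)B\xi/(\sigma\Delta)$, and hence
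$$\varepsilon(R)=\varepsilon_0+\frac{s^2}{2\Delta}\frac{(R-R_0)^2}{\sigma^2},\qquad R'(\varepsilon')=R_0+\frac{\sigma}{s}\sqrt{2\Delta(\varepsilon'-\varepsilon_0)}.\tag{3}$$
Thus, $\Delta$ is both the normalized inverse curvature of the primal solution and the normalized squared asymptotic slope of the dual solution.

The investment concentration $q_w(R)=|w(R)|^2/N$ is a quadratic function of $R$ with leading coefficient $\Gamma/\sigma^2$. By (2), it is proportional to the variance of $w(R)$ in a further period.

The replica solution in [4] has $\Delta=1/(\alpha-1)$ and $\Gamma=\alpha/(\alpha-1)$. The annealed solution, in which $W$ is replaced by its mean, has $\Delta=1/\alpha$ and $\Gamma=1$ for every market in $\mathcal M(\kappa)$.

## III. Bounds for the quenched system

### A. Investment risk and expected return

Define
$$\Phi=K\Big[\Big(\frac{\alpha}{\alpha-1}\Big)^{1/K}-1\Big],$$
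with $\Phi=\log\frac{\alpha}{\alpha-1}$ for $K=\infty$. Since $\Phi$ decreases in $K$,
$$\frac1\alpha<\log\frac{\alpha}{\alpha-1}\le\Phi\le\frac1{\alpha-1}.\tag{4}$$

**Theorem 1.** *Let $\alpha>1$ and $3\le\kappa\le\infty$.*

*(a) Every market in $\mathcal M(\kappa)$ satisfies $\Delta\ge L-o_P(1)$, where*
$$L=\max\Big\{\log\frac{\alpha}{\alpha-1},\ \sup_{0<u<1}\frac{Ku(u^{-1/K}-1)}{\alpha-1+u}\Big\}\ \ge\ \frac38\,\Phi.$$
*The second term in the maximum is omitted when $\kappa=\infty$.*

*(b) Some market in $\mathcal M(\kappa)$ satisfies $\Delta\le16\,\Phi$ with high probability.*

*(c) If $\alpha<2$, some market in $\mathcal M(\infty)$ satisfies $\Delta\to1+\log\frac1{\alpha-1}$ in probability.*

(See Appendices B and E for the proof.) For $\kappa=3$, we have $L=1/(\alpha-1)$, so the replica value is exactly optimal. For $\kappa=\infty$ and $\alpha<2$, parts (a) and (c) determine the optimum to within an additive error of less than one.

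### B. Investment concentration

Define
$$\Psi=1+\frac1{K^2(\alpha-1)},$$
with $\Psi=1$ for $K=\infty$.

**Theorem 2.** *Let $\alpha>1$ and $3\le\kappa\le\infty$.*

*(a) Every market in $\mathcal M(\kappa)$ satisfies $\Gamma\ge\Psi/401-o_P(1)$.*

*(b) Some market in $\mathcal M(\kappa)$ satisfies $\Gamma\le64\,\Psi$ with high probability.*

(See Appendices C and F for the proof.)

### C. Extremal markets

All of the examples have the following form. Write $y_\mu=x_\mu/(s\sqrt N)$. Fix $h\in(0,1)$, set $n_0=\lfloor(1-h)N\rfloor$, and let $P_n$ be the orthogonal projection onto the span of $y_1,\dots,y_{\min(n,n_0)}$. For $0\le n<p$, define
$$y_{n+1}=\frac1{\sqrt N}\Big(\sqrt{A_n}\,P_n+\sqrt{D_n}\,(I-P_n)\Big)g_n.\tag{5}$$
Here the $g_n$ are standard Gaussian vectors, and $A_n,D_n\ge0$ have mean one. All of the vectors $g_n$ and pairs $(A_n,D_n)$ are mutually independent.

Given the past and $(A_n,D_n)$, the variable $w^{\rm T}x_{n+1}/s$ is centered Gaussian with variance
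$$V=A_n|P_nw|^2+D_n|w-P_nw|^2.$$
The mean of $V$ over $(A_n,D_n)$ is $|w|^2$, so the market belongs to $\mathcal M(\infty)$. If $A_n,D_n\le K$, then $3E[V^2]\le3K|w|^4$, so it belongs to $\mathcal M(3K)$. The law of $W$ is invariant under orthogonal conjugation.

For finite $K$, the periods $n<n_0$ have two states. At time $t=n/N$,
$$(A,D)=\begin{cases}(0,\ d(t))&\text{with probability }1-1/K\quad\text{(quiet)},\\ (K,\ K-(K-1)d(t))&\text{with probability }1/K\quad\text{(active)},\end{cases}\tag{6}$$
where $d:[0,1-h]\to(0,1]$ is a smooth function to be chosen.

The exponent arises as follows. By Lemma 4 below, the normalized sum $\tau$ of the inverse nonzero eigenvalues obeys
$$(1-t)\dot\tau=E\Big[\frac{1+A\tau}{D}\Big].$$
A common volatility, $A=D$, makes $\tau$ grow like $(1-t)^{-1}$. The choice $D\propto\sqrt{1+A\tau}$ lowers the exponent to $(E\sqrt A)^2=1/K$.

In these examples, the entire solution keeps the form found in [4].

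**Proposition 3.** *Let $T_j=N^{-1}\mathrm{Tr}\,W^{-j}$. Suppose that a market in $\mathcal M(\infty)$ has an orthogonally invariant $W$ and that $T_3=O_P(1)$. Then $\Delta=T_1+o_P(1)$, $\Gamma=T_2/T_1^2+o_P(1)$, and, for each fixed $R$,*
$$\varepsilon(R)=\frac{s^2}{2\Delta}\Big(1+\frac{(R-m)^2}{\sigma^2}\Big)+o_P(1),\qquad q_w(R)=\Gamma\Big(1+\frac{(R-m)^2}{\sigma^2}\Big)+o_P(1).\tag{7}$$
*The markets constructed for Theorems 1 and 2 satisfy these hypotheses.*

(See Appendices D–F for the proof.)

## IV. Comparison with the replica solution

The table gives the order of each optimum as $\alpha\downarrow1$ with $\kappa$ fixed.

| Class | Largest curvature $1/\Delta$ | Smallest $\Gamma$ |
|---|---|---|
| Replica solution [4], and $\mathcal M(3)$ | $\alpha-1$ | $(\alpha-1)^{-1}$ |
| $\mathcal M(\kappa)$, $3<\kappa<\infty$ | $(\alpha-1)^{3/\kappa}$ | $(\alpha-1)^{-1}$ |
| $\mathcal M(\infty)$ | $1/\log\frac1{\alpha-1}$ | $1$ |
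| Annealed solution | $1$ | $1$ |

Three consequences follow.

First, any excess kurtosis is enough to change the exponent of the risk. By (7), the markets of Theorem 1(b) with finite $\kappa$ have minimal risk of order $(\alpha-1)^{3/\kappa}$ at every fixed target return. For example, $\kappa=6$ gives a square-root law. The corresponding bound on $T_1$ also holds in expectation (Appendix E). Hence, (1) fails in $\mathcal M(\kappa)$ for every $\kappa>3$ when $\alpha$ is close to one.

Second, the gap between the quenched and annealed curvatures never closes, because $L>1/\alpha$. Letting $R\to\infty$ in (3) shows that the supremum of the in-sample Sharpe ratio $R/\sqrt{2\varepsilon(R)}$ is at least $\sigma\sqrt\Delta/s$. For finite $\kappa$, it therefore diverges at least as fast as $(\alpha-1)^{-3/(2\kappa)}$.

Third, the replica solution satisfies $\Gamma=\alpha\Delta$, so that in-sample optimism and out-of-sample loss are given by the same factor. This relation fails under (2). For $3<\kappa<\infty$, Theorem 2(a) shows that the markets of Theorem 1(b) have $\Gamma/(\alpha\Delta)$ of order at least $(\alpha-1)^{-(1-3/\kappa)}$.

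## V. Conclusion and future research

Under the conditional moment assumptions (2), we determined the smallest possible values of $\Delta$ and $\Gamma$ up to absolute constants, uniformly in $\alpha$ and $\kappa$. The optimal exponent of the curvature varies continuously with the kurtosis. For finite kurtosis, only the amplitude of the divergence of the concentration can be reduced.

Several questions remain. We have not optimized the constants, and the exact optimum for $\kappa>3$ is unknown. The lower bounds concern the coefficients of $R^2$, and we make no general claim about the vertex $(\varepsilon_0,R_0)$. Finally, the extremal markets depend on $\alpha$ and on the start of the observation window. Whether a stationary market can attain the exponent $3/\kappa$ is open.

## Appendix A: Resolvent estimates

In the appendices, $\delta=\alpha-1$, $W_n=\sum_{\mu\le n}y_\mu y_\mu^{\rm T}$, and $E_n=E[\,\cdot\,|\mathcal F_n]$. Thus, $W=W_p$.

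Let $y=y_{n+1}$, and let $M\succeq0$ be $\mathcal F_n$-measurable. Then $E_n[y^{\rm T}My]=\mathrm{Tr}M/N$ and, for $K<\infty$,
$$E_n[(y^{\rm T}My)^2]\le K\,\frac{\mathrm{Tr}M}{N}\Big(\frac{\mathrm{Tr}M}{N}+\frac{2\|M\|}{N}\Big).\tag{A1}$$
To see this, apply (2) to $w=M^{1/2}g$ and average over an independent standard Gaussian vector $g$. We have $E_g(w^{\rm T}y)^4=3(y^{\rm T}My)^2$ and $E_g|w|^4=(\mathrm{Tr}M)^2+2\,\mathrm{Tr}M^2$.

For $z>0$, let $Q_n=(W_n+zI)^{-1}$ and
$$u_n(z)=\frac1N\mathrm{Tr}(zQ_n),\qquad v_n(z)=\frac1N\mathrm{Tr}\big[(zQ_n)^2\big].$$
The function $u_n$ is nondecreasing and concave, and $zu_n'=u_n-v_n$. Set
$$a=y^{\rm T}Q_ny,\qquad c=y^{\rm T}Q_nW_nQ_ny=a-z\,y^{\rm T}Q_n^2y,\qquad \gamma_n=\frac{1+c}{1+a}\in(0,1].$$
The Sherman–Morrison formula gives $zQ_{n+1}=zQ_n-(1-\gamma_n)\omega\omega^{\rm T}$ for a unit vector $\omega$. Since $\omega^{\rm T}(zQ_n)\omega\le1$, it follows that
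$$u_{n+1}=u_n-\frac{1-\gamma_n}{N},\qquad v_{n+1}\ge v_n-\frac{1-\gamma_n^2}{N}.\tag{A2}$$
These relations hold pathwise for all $z$.

**Lemma 1.** *Let $z>0$ be $\mathcal F_n$-measurable, and write $\bar a=E_na=u_n/z$ and $\bar c=E_nc=u_n'$. Then*
$$E_n\gamma_n\ge\frac1{1+\bar a-\bar c}.\tag{A3}$$
*If $K<\infty$, then also*
$$E_n\gamma_n\ge\frac{1+\bar c/K}{1+\bar a}-\frac1{2Nz},\tag{A4}$$
$$E_n\gamma_n^2\ge\frac{(1-v_n/u_n)^2}{K\,(1+2/(Nu_n))}.\tag{A5}$$

*Proof.* Since $0\le c\le a$, we have $\gamma_n\ge1/(1+a-c)$. Jensen's inequality gives (A3).

For (A4), we use the Cauchy–Schwarz inequality as in [12, Lemma 4.2], followed by the convexity of $x\mapsto\sqrt{1+x^2}$:
$$(1+\bar a)\,E_n\gamma_n\ge(E_n\sqrt{1+c})^2\ge1+(E_n\sqrt c)^2.$$
Hölder's inequality gives $\bar c^{\,3}\le(E_n\sqrt c)^2E_nc^2$. Since $\|Q_nW_nQ_n\|\le1/(4z)$, (A1) yields
$$(E_n\sqrt c)^2\ge\frac{\bar c^{\,2}}{K(\bar c+1/(2Nz))}\ge\frac1K\Big(\bar c-\frac1{2Nz}\Big).$$
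This proves (A4).

Finally, $c\le\gamma_na$, so $\bar c^{\,2}\le E_n\gamma_n^2\,E_na^2$. By (A1), $E_na^2\le K\bar a^2(1+2/(Nu_n))$. Since $\bar c/\bar a=1-v_n/u_n$, (A5) follows. ∎

The next lemma passes from traces to portfolios.

**Lemma 2.** *Let $z>0$ be $\mathcal F_p$-measurable. On the event that $\Delta$ is finite, there are $\tilde u=u_p(z)+o_P(1)$ and $\tilde v=v_p(z)+o_P(1)$ such that*
$$\Delta\ge\tilde u/z,\qquad\Gamma\ge\tilde v/\tilde u^2.$$
*Moreover, $\Gamma\ge1-o_P(1)$.*

*Proof.* Let $\phi(b)=zb/(1+zb)$, and set $\tilde u=\xi^{\rm T}\phi(B)\xi/N$ and $\tilde v=\xi^{\rm T}\phi(B)^2\xi/N$. The eigenvalues of $B$ and $W^{-1}$ interlace, and $\phi$ is increasing with values in $[0,1]$. Hence, the normalized traces of $\phi(B)$ and $\phi(B)^2$ are within $1/N$ of $u_p(z)$ and $v_p(z)$.

If a symmetric matrix $M$ is independent of $\xi$ and $\|M\|\le1$, then $(\xi^{\rm T}M\xi-\mathrm{Tr}M)/N\to0$ in probability. Indeed, the off-diagonal part has variance at most $2/N$, and the diagonal part tends to zero in $L^1$ by truncation of $\xi_i^2$. This proves the two approximations.

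The bound on $\Delta$ follows from $\phi(b)\le zb$. For $\Gamma$, let $\nu$ be the spectral measure of $B$ at the vector $\xi/\sqrt N$. Let $\psi$ be the multiple of $\phi$ with $\int\psi\,d\nu=\int b\,d\nu$. Since $\psi(b)/b$ decreases, there is a point $b_0$ such that $b-\psi(b)$ is nonpositive below $b_0$ and nonnegative above it. Since $b+\psi(b)$ increases,
$$\int(b^2-\psi^2)\,d\nu\ge(b_0+\psi(b_0))\int(b-\psi)\,d\nu=0.$$
This is equivalent to $\Gamma\ge\tilde v/\tilde u^2$. Lastly, the Cauchy–Schwarz inequality gives $\Gamma\ge N/|\xi|^2$, which tends to one in probability. ∎

## Appendix B: Lower bound for the inverse curvature

Let $z(t)$ and $u(t)$ be positive $C^2$ functions on $[0,\alpha]$ with $\dot z\le0$ and $u(0)=1$. Write
$$t_n=n/N,\qquad z_n=z(t_n),\qquad\Lambda_n=u(t_n)-u_n(z_n).$$
At step $n$, we evaluate $\gamma_n$, $\bar a$ and $\bar c$ at $z_{n+1}$. Then $\bar c\le1/(4z(\alpha))$, and
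$$\bar a\le u(t_n)/z(t_n)+O(1/N)\quad\text{on }\{\Lambda_n>0\}.\tag{B1}$$
All implied constants in this appendix are deterministic and independent of $n$ and $N$.

**Lemma 3.** *Suppose that, for all $n<p$,*
$$E_n\gamma_n\ge1+\dot u(t_n)-\dot z(t_n)\,\bar c-O(1/N)\quad\text{on }\{\Lambda_n>0\}.\tag{B2}$$
*Then $\Delta\ge u(\alpha)/z(\alpha)-o_P(1)$.*

*Proof.* By concavity, $0\le u_n(z_n)-u_n(z_{n+1})\le(z_n-z_{n+1})\bar c$. Together with (A2), this gives $|\Lambda_{n+1}-\Lambda_n|=O(1/N)$ and
$$N(\Lambda_{n+1}-\Lambda_n)\le\dot u(t_n)-\dot z(t_n)\bar c+1-\gamma_n+O(1/N).$$
Thus, $E_n[\Lambda_{n+1}-\Lambda_n]\le O(N^{-2})$ on $\{\Lambda_n>0\}$.

Now use the inequality $(\Lambda+x)_+^2\le\Lambda_+^2+2\Lambda_+x+x^2$. Since $\Lambda_0=0$ and $\Lambda_n$ is bounded, summing over $n$ gives $E(\Lambda_p)_+^2=O(1/N)$. Hence, $u_p(z_p)\ge u(\alpha)-o_P(1)$, and Lemma 2 applies. ∎

*Proof of Theorem 1(a).* We apply Lemma 3 to two paths.

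For the first path, let $K<\infty$ and fix $u_*\in(0,1)$. Define $u(t)$ and $z(t)$ by
$$t=1-u+Kz_0(1-u^{1/K}),\qquad z=z_0u^{1/K},\qquad z_0=\frac{\delta+u_*}{K(1-u_*^{1/K})}.$$
Then $u(0)=1$, $u(\alpha)=u_*$, and
$$\dot u=-\frac{u}{u+z},\qquad\dot z=-\frac{z}{K(u+z)}.$$
On $\{\Lambda_n>0\}$, (A4) and (B1) give
$$E_n\gamma_n\ge\frac{z}{u+z}\Big(1+\frac{\bar c}{K}\Big)-O(1/N),$$
which is (B2). The resulting bound is
$$\frac{u(\alpha)}{z(\alpha)}=\frac{Ku_*(u_*^{-1/K}-1)}{\delta+u_*}.$$

For the second path, let $K$ be arbitrary. Fix $\beta>\alpha$, set $b=\beta(\beta-1)$, and define
$$\theta=\frac{b}{\beta^2-t},\qquad z=b(1-\theta),\qquad\ell=\frac{\beta-t}{b}+\log\frac{\beta^2}{\beta^2-t},\qquad u=z\ell.$$
Then $0<\theta<1$ on $[0,\alpha]$, $u(0)=1$, $\dot z=-\theta^2$, and $\dot u=-\theta^2\ell-(1-\theta)^2$. Since $1/x\ge2\theta-\theta^2x$ for $x>0$, (A3) and (B1) give
$$E_n\gamma_n\ge2\theta-\theta^2(1+\ell-\bar c)-O(1/N)$$
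on $\{\Lambda_n>0\}$. This is again (B2). The resulting bound $\ell(\alpha)$ tends to $\log(\alpha/\delta)$ as $\beta\downarrow\alpha$.

It remains to compare $L$ with $\Phi$. For $K=\infty$, they are equal. For finite $K$ and $\alpha\le5/3$, the choice $u_*=\delta/\alpha$ gives $L\ge\Phi/(\alpha+1)\ge3\Phi/8$. For $\alpha\ge5/3$, (4) gives $L\ge1/\alpha\ge\delta\Phi/\alpha\ge2\Phi/5$. ∎

## Appendix C: Lower bound for the investment concentration

*Proof of Theorem 2(a).* If $20K\delta\ge1$, then $\Psi\le21$, and the bound $\Gamma\ge1-o_P(1)$ suffices. Assume therefore that $20K\delta<1$.

Set $H=9K\delta$ and $n_1=p-\lfloor HN\rfloor$. The event $\mathcal E=\{\dim\ker W_{n_1}\le HN\}$ belongs to $\mathcal F_{n_1}$, and $W$ is singular outside $\mathcal E$. On $\mathcal E$, the function $u_{n_1}$ increases continuously and strictly from a value at most $H$ to the value one. Hence, there is a unique $z>0$ with
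$$u_{n_1}(z)=2(H+\delta)\le20K\delta.$$
Set $z=1$ outside $\mathcal E$. This $z$ is $\mathcal F_{n_1}$-measurable, and we evaluate all quantities at it.

Consider the event $\mathcal E'=\mathcal E\cap\{v_p\le\delta\}$. By (A2), both $u_n$ and $v_n$ fall by at most $1/N$ in each step. On $\mathcal E'$, for $n_1\le n\le p$, we therefore have
$$v_n\le\delta+\frac{p-n}{N},\qquad u_n\ge2(H+\delta)-\frac{n-n_1}{N}\ge2\Big(\delta+\frac{p-n}{N}\Big).$$
Thus, $v_n/u_n\le1/2$ and $u_n\ge2\delta$. By (A5),
$$\frac1N\sum_{n=n_1}^{p-1}E_n\gamma_n^2\ge\frac{H}{4K}-o(1)=\frac94\delta-o(1)\quad\text{on }\mathcal E'.$$

On the other hand, summing (A2) from $v_0=1$ gives
$$v_p\ge-\delta+\frac1N\sum_{n=n_1}^{p-1}\gamma_n^2.$$
The martingale sum $N^{-1}\sum_{n=n_1}^{p-1}(\gamma_n^2-E_n\gamma_n^2)$ has variance $O(1/N)$. Hence, $v_p\ge\frac54\delta-o_P(1)$ on $\mathcal E'$, which forces $P(\mathcal E')\to0$.

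With high probability, then, either $W$ is singular, or $v_p>\delta$ and $u_p\le20K\delta$. Lemma 2 gives
$$\Gamma\ge\max\Big\{1,\frac1{400K^2\delta}\Big\}-o_P(1)\ge\frac{\Psi}{401}-o_P(1).\qquad∎$$

## Appendix D: Large-$N$ limit of the extremal markets

We use the following standard facts [13,14]. Let $G$ be a $k\times l$ matrix with independent $\mathcal N(0,1/N)$ entries, where $k,l=O(N)$. Then $\|G\|=O_P(1)$. If $k/N\to h>0$ and $l/N\to h'>h$, then $\|(GG^{\rm T})^{-1}\|$ is bounded by a constant with high probability, and
$$\frac1N\mathrm{Tr}(GG^{\rm T})^{-1}\to\frac{h}{h'-h},\qquad\frac1N\mathrm{Tr}(GG^{\rm T})^{-2}\to\frac{hh'}{(h'-h)^3}\tag{D1}$$
in probability.

*Proof of Proposition 3.* Let $\omega$ be a unit vector independent of $W$. Given the spectrum of $W$, orthogonal invariance implies that $\omega^{\rm T}W^{-j}\omega$ has mean $T_j$ and variance at most $2\,\mathrm{Tr}W^{-2j}/N^2$. For $j=1,2$, this variance tends to zero in probability, because $\mathrm{Tr}W^{-2}\le NT_3^{2/3}$ and $\mathrm{Tr}W^{-4}\le(NT_3)^{4/3}$.

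Let $C$ be the $N\times2$ matrix with columns $\mathbf 1$ and $\xi$. The law of large numbers gives $C^{\rm T}C/N\to I_2$. By polarization,
$$C^{\rm T}W^{-j}C/N=T_jI_2+o_P(1),\qquad j=1,2.$$
Also, $1/T_1\le\mathrm{Tr}W/N=O_P(1)$. The optimal portfolio is
$$w(R)=W^{-1}C\,\big(C^{\rm T}W^{-1}C/N\big)^{-1}\big(1,\ (R-m)/\sigma\big)^{\rm T}.$$
Substituting it into $\varepsilon$ and $q_w$ gives (7), coefficient by coefficient, with $T_1$ and $T_2/T_1^2$ in place of $\Delta$ and $\Gamma$. Comparing the coefficients of $R^2$ identifies $\Delta$ and $\Gamma$. The condition on $T_3$ is checked for each example in Appendices E and F. ∎

Next, consider the first $n_0$ periods of the market (5)–(6). Let $Y_n=(y_1,\dots,y_n)$, $M_n=(Y_n^{\rm T}Y_n)^{-1}$, and $\tau_{j,n}=\mathrm{Tr}M_n^j/N$. The inverse exists almost surely because $D>0$.

**Lemma 4.** *Let $\tau_1$ and $\tau_2$ solve*
$$\dot\tau_1=E[Z],\qquad\dot\tau_2=E\Big[Z^2+\frac{2A\tau_2}{(1-t)D}\Big],\qquad Z=\frac{1+A\tau_1}{(1-t)D},\tag{D2}$$
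*with $\tau_1(0)=\tau_2(0)=0$, where the expectation is over (6). Then $\tau_{j,n_0}\to\tau_j(1-h)$ in probability for $j=1,2$, and $E\tau_{3,n_0}=O(1)$.*

*Proof.* Each equation in (D2) is linear in its own unknown, so the solution exists on $[0,1-h]$. Block inversion gives
$$M_{n+1}=\begin{pmatrix}M_n&0\\0&0\end{pmatrix}+\frac1\rho\binom{-b}{1}\binom{-b}{1}^{\rm T},\qquad b=M_nY_n^{\rm T}y_{n+1},\quad\rho=|(I-P_n)y_{n+1}|^2.$$
Set $\zeta_0=(1+|b|^2)/\rho$ and $\zeta_j=b^{\rm T}M_n^jb/\rho$ for $j=1,2$. The increments of $N\tau_{1,n}$, $N\tau_{2,n}$ and $N\tau_{3,n}$ are, respectively,
$$\zeta_0,\qquad\zeta_0^2+2\zeta_1,\qquad\zeta_0^3+3\zeta_0\zeta_1+3\zeta_2.\tag{D3}$$

Given the past and $(A,D)$, the variables $b\sim\mathcal N(0,AM_n/N)$ and $\rho\sim D\chi^2_{N-n}/N$ are independent. Under this conditioning, the following hold for each fixed $l$:

- The form $b^{\rm T}M_n^jb$ has mean $A\tau_{j+1,n}$ and $l$th moment at most $(2l-1)!!\,(A\tau_{j+1,n})^l$.
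- The variance of $|b|^2$ is $2A^2\tau_{2,n}/N$.
- Since $N-n\ge hN$, we have $E\rho^{-l}=((1-n/N)D)^{-l}(1+O(1/N))$.

Recall that $D$ is bounded away from zero. While $(\tau_{1,n},\tau_{2,n})$ stays in a bounded set, the first two expressions in (D3) thus have bounded conditional second moments. Their conditional means equal the right-hand sides of (D2), evaluated at $(n/N,\tau_{1,n},\tau_{2,n})$, up to $O(1/N)$.

We now use the standard fluid-limit argument [15]. Stop the process when its distance from the solution first exceeds one. Doob's inequality bounds the martingale part uniformly by $O_P(N^{-1/2})$. Gronwall's inequality then gives the same bound for the distance up to the stopping time. With high probability, the process is therefore never stopped, and the convergence follows.

Finally, $\tau_{j,n}\le\tau_{3,n}^{j/3}$ for $j=1,2$. The last expression in (D3) therefore has conditional mean at most a constant times $1+\tau_{3,n}$. Iteration gives $E\tau_{3,n_0}=O(1)$. ∎

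In the next two appendices, we use an $\mathcal F_{n_0}$-measurable orthonormal basis in which $Y_{n_0}=\binom U0$ with $U$ square. Then $(U^{\rm T}U)^{-1}=M_{n_0}$.

## Appendix E: Markets with small inverse curvature

*Proof of Theorem 1(b).* Let $K<\infty$ and $h=\delta/\alpha$. Define
$$\Theta(\tau)=E\sqrt{1+A\tau}=1-\frac1K+\frac{\sqrt{1+K\tau}}{K},$$
so that $1\le\Theta(\tau)\le1+\sqrt{\tau/K}$. Let $\tau$ solve $(1-t)\dot\tau=\Theta(\tau)^2$ with $\tau(0)=0$, and choose $d(t)=1/\Theta(\tau(t))$ in (6). Then $D=\sqrt{1+A\tau}/\Theta(\tau)$ in both states. Hence, $\tau$ solves the first equation in (D2), and $\tau_1=\tau$.

Set $\tau_*=\tau(1-h)$ and $x=\sqrt{\tau_*/K}$. Separation of variables gives
$$\frac1K\log\frac1h\ge\int_0^x\frac{2\lambda\,d\lambda}{(1+\lambda)^2}=\log f(x),\qquad f(x)=(1+x)^2e^{-2x/(1+x)}.$$
Since $f'(x)=2xe^{-2x/(1+x)}\ge2x/e^2$, we have $f(x)\ge1+x^2/e^2$. Therefore,
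$$\tau_*\le e^2K(h^{-1/K}-1)=e^2\Phi.\tag{E1}$$

For $n\ge n_0$, take $A_n=D_n=1$. The matrix $Y=(y_1,\dots,y_p)$ and one of its right inverses are
$$Y=\begin{pmatrix}U&G_1\\0&G_2\end{pmatrix},\qquad Y^-=\begin{pmatrix}U^{-1}&-U^{-1}G_1G_2^+\\0&G_2^+\end{pmatrix},$$
where $G_2^+=G_2^{\rm T}(G_2G_2^{\rm T})^{-1}$. The entries of $G_1$ and $G_2$ are independent $\mathcal N(0,1/N)$ variables, independent of $U$. Since $Y^{\rm T}W^{-1}Y$ is an orthogonal projection,
$$W^{-1}=(Y^-)^{\rm T}(Y^{\rm T}W^{-1}Y)Y^-\preceq(Y^-)^{\rm T}Y^-.\tag{E2}$$

By (D1), $\|G_2^+\|_F^2/N\to h/\delta=1/\alpha$. Given $U$ and $G_2$, the variable $\|U^{-1}G_1G_2^+\|_F^2/N$ has mean $\tau_{1,n_0}\|G_2^+\|_F^2/N$ and variance
$$2N^{-3}\,\tau_{2,n_0}\,\mathrm{Tr}(G_2G_2^{\rm T})^{-2}=O_P(N^{-2}).$$
Lemma 4, (E1), (E2) and (4) now give
$$T_1\le\tau_*+\frac{1+\tau_*}{\alpha}+o_P(1)\le(2e^2+1)\Phi+o_P(1).\tag{E3}$$

In the Schatten 6-norm,
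$$\|Y^-\|_6\le\|U^{-1}\|_6\big(1+\|G_1\|\|G_2^+\|\big)+\|G_2^+\|_6=O_P(N^{1/6}).$$
Thus, $T_3=O_P(1)$, and Proposition 3 applies. Since $2e^2+1<16$, the claim follows for finite $K$. For $K=\infty$, use a sufficiently large finite $K$ and the continuity of $\Phi$ in $1/K$. ∎

The same bound holds in expectation, as stated in Section IV. By (D3), the means $\bar\tau_n=E\tau_{1,n}$ satisfy
$$\bar\tau_{n+1}=\bar\tau_n+\frac1{N-n-2}\,E\Big[\frac{1+A_n\bar\tau_n}{D_n}\Big],$$
so $\bar\tau_{n_0}\to\tau_*$. The mean of the inverse Wishart law gives $E\|G_2^+\|_F^2/N=(N-n_0)/(p-N-1)\to1/\alpha$. Hence, $\limsup ET_1\le(2e^2+1)\Phi$.

*Proof of Theorem 1(c).* Take $h=\delta$ in (5). For all $n$, let $D_n=1$, and let $A_n$ equal $N^2$ with probability $N^{-2}$ and zero otherwise. With high probability, every $A_n$ is zero. Given this event, $y_1,\dots,y_{n_0}$ are orthogonal with independent squared lengths $|y_{n+1}|^2\sim\chi^2_{N-n}/N$. The later vectors are independent Gaussian vectors in their orthogonal complement. Chebyshev's inequality and (D1) give
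$$T_1\to\int_0^{1-h}\frac{dt}{1-t}+\frac h\delta=\log\frac1\delta+1.$$
All eigenvalues of $W$ are bounded away from zero with high probability, so $T_3=O_P(1)$ and Proposition 3 applies. ∎

## Appendix F: Markets with small investment concentration

*Proof of Theorem 2(b).* If $K<8$ or $\delta>1/10$, take independent Gaussian returns. Proposition 3 and (D1) give $\Gamma\to1+1/\delta<64\Psi$.

Now let $8\le K<\infty$ and $\delta\le1/10$. Choose
$$h=\min\{1/2,\ K\delta/2\},\qquad d(t)=\frac{\eta}{1-t},$$
where $\eta\in(0,h)$ will be fixed below. As $\eta\downarrow0$, the active value of $D$ tends uniformly to $K$. By continuous dependence on parameters in (D2), the functions $\eta^j(1-t)^{j/K}\tau_j(t)$ converge to the solutions of
$$\dot f_1=\Big(1-\frac1K\Big)(1-t)^{1/K},\qquad\dot f_2=\Big(1-\frac1K\Big)(1-t)^{2/K}+\frac{f_1^2}{K(1-t)^2},$$
with $f_1(0)=f_2(0)=0$. Since $f_1$ is increasing, at $t=1-h$ we have
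$$f_2\le f_1+\frac{f_1^2}{Kh},\qquad f_1\ge\frac78\cdot\frac12\cdot2^{-1/8}>\frac25.$$
Therefore,
$$\lim_{\eta\downarrow0}\frac{\tau_2(1-h)}{\tau_1(1-h)^2}\le\frac52+\frac1{Kh}\le\frac{11}4+\frac2{K^2\delta}.\tag{F1}$$

For $n\ge n_0$, let $D_n=1$, and let $A_n$ equal $K$ with probability $1/K$ and zero otherwise. Obtain $W'$ from $W$ by deleting the periods with $n\ge n_0$ and $A_n=K$. Then
$$W'=UU^{\rm T}\oplus GG^{\rm T},$$
where, given the $A_n$, the matrix $G$ is Gaussian of size $(N-n_0)\times l$. We have $l/N\to(1-1/K)(h+\delta)$, and this limit exceeds $h$ because $h<(K-1)\delta$.

Let $T_j'=\mathrm{Tr}(W')^{-j}/N$. With high probability, the block $GG^{\rm T}$ contributes to $T_1'$, $T_2'$ and $T_3'$ at most a constant independent of $\eta$. In contrast, $\tau_j(1-h)$ has order $\eta^{-j}$. By Lemma 4 and (F1), we can fix $\eta$ so small that
$$\Gamma':=\frac{T_2'}{(T_1')^2}\le3+\frac2{K^2\delta}$$
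with high probability. Lemma 4 also gives $T_3'=O_P(1)$.

Since $W\succeq W'$, we have $T_2\le T_2'$ and $T_3\le T_3'$. The rank of $W-W'$ is $\lambda N$, where
$$\lambda\le\frac{h+\delta}{K}+o_P(1)\le\frac58\delta+o_P(1).$$
By interlacing, $N(T_1'-T_1)$ is at most the sum of the $\lambda N$ largest eigenvalues of $(W')^{-1}$. The Cauchy–Schwarz inequality then gives
$$T_1\ge T_1'-\sqrt{\lambda T_2'}=T_1'\big(1-\sqrt{\lambda\Gamma'}\big).$$
Since $\frac58(3\delta+2/K^2)<\frac14$, we obtain $T_1\ge T_1'/2$ with high probability. By Proposition 3,
$$\Gamma\le12+\frac8{K^2\delta}+o_P(1),$$
which proves the claim for finite $K$. For $K=\infty$ and $\delta\le1/10$, use this market with any finite $K\ge\max\{8,\delta^{-1/2}\}$. Then $\Gamma\le20+o_P(1)$. ∎
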